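\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\NP}{\mathbf{NP}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\PNP}{\mathbf{P}^{\mathbf{NP}}}
\newcommand{\PQ}[1]{\mathbf{P}^{\mathbf{NP}[O(#1)]}}
\newcommand{\Th}{\PQ{\log n}}
\newcommand{\Thll}{\PQ{\log^2 n/\log\log n}}
\newcommand{\Thsq}{\PQ{\log^2 n}}
\newcommand{\Psp}{\mathbf{PSPACE}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\La}{\mathsf{L}}
\newcommand{\Ov}{\mathsf{O}}
\newcommand{\Ab}{\overline{\mathsf{A}}}
\newcommand{\Bb}{\overline{\mathsf{B}}}
\newcommand{\Eb}{\overline{\mathsf{E}}}
\newcommand{\Db}{\overline{\mathsf{D}}}
\newcommand{\Lb}{\overline{\mathsf{L}}}
\newcommand{\Ob}{\overline{\mathsf{O}}}
\newcommand{\hs}[1]{\langle #1\rangle}
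\newcommand{\K}{\mathcal{K}}
\newcommand{\AP}{\mathcal{AP}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\tfirst}{\mathsf{first}}
\newcommand{\tlast}{\mathsf{last}}
\newcommand{\spn}{\mathsf{span}}
\newcommand{\vis}{\mathsf{vis}}
\DeclareMathOperator{\fst}{fst}
\DeclareMathOperator{\lst}{lst}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Post}{Post}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Under Homogeneity, Model Checking an HS Fragment is $\Psp$-Hard or Complete for One of Four Subclasses of $\PNP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bozzelli, Molinari, Montanari, Peron, and Sala proved that model checking is $\PNP$-complete for four fragments of Halpern and Shoham's interval logic HS, among them the logic $\A\B$ of Allen's relations \emph{Meets} and \emph{Started-by}. For the neighbouring fragments $\A$, $\Ab$, $\A\Ab$, $\Ab\B$, and $\A\E$, a gap between $\Th$ and $\Thsq$ remained. We work in the same setting: finite Kripke structures, the homogeneity assumption, and non-strict semantics, with formulas written as strings. We extend the theorem to a classification of all $2^{12}$ sets of HS modalities. Model checking is complete for $\coNP$ in 3 cases, for $\Thll$ in 21, for $\Thsq$ in 8, and for $\PNP$ in 16. It is $\Psp$-hard in all other cases. The five fragments above are $\Thll$-complete, which improves both of their known bounds and closes the gap. We also extend the $\PNP$ upper bound to formulas that use both \emph{Started-by} and \emph{Finished-by} without nesting one directly in the other, and we determine the complexity of $\A\B$ when the nesting depth of \emph{Meets} is polylogarithmic.
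\end{abstract}

\section{Introduction}

This paper is about the fragments of interval temporal logic whose model checking problem lies in the polynomial hierarchy. Halpern and Shoham's logic HS~\cite{HS91} has twelve modalities, which correspond to Allen's relations other than equality~\cite{All83}. Molinari et al.~\cite{MMMPP16} interpreted it over the finite paths of a Kripke structure under the \emph{homogeneity assumption}: a proposition letter holds on a path when it holds at each of its states. They showed that model checking is decidable. Since it is $\mathbf{EXPSPACE}$-hard~\cite{BMMPS16a}, much work has gone into finding cheaper fragments.

Our starting point is the theorem of Bozzelli, Molinari, Montanari, Peron, and Sala~\cite{BMMPS16b} that model checking is $\PNP$-complete for $\A\B$, $\A\Ab\B$, $\Ab\E$, and $\A\Ab\E$. Here $\A$, $\B$, $\E$, and $\La$ stand for \emph{Meets}, \emph{Started-by}, \emph{Finished-by}, and \emph{Before}, and a bar denotes the inverse relation. The picture below these four fragments is incomplete. Let $\PQ{f(n)}$ be the class of problems decidable in polynomial time with $O(f(n))$ adaptive queries to an $\NP$ oracle. Model checking for $\A$, $\Ab$, $\A\Ab$, $\Ab\B$, and $\A\E$ is known to be $\Th$-hard and in $\Thsq$~\cite{MMPS16,BMMPS16b}. The later accounts~\cite{BMMPS18,Mol19} give the same bounds, and we know of no improvement.

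We extend the theorem of~\cite{BMMPS16b} to all sets of modalities (Theorem~\ref{th:main}). In the setting of that paper, recalled in Section~\ref{sec:prelim}, each fragment is either $\Psp$-hard or complete for one of the classes
\[
\coNP\ \subseteq\ \Thll\ \subseteq\ \Thsq\ \subseteq\ \PNP .
\]
The five open fragments are complete for the second class. Thus neither of their earlier bounds is tight, unless the corresponding classes coincide. We are not aware of an earlier natural complete problem for this class. The third class is attained by other fragments, such as $\B\La$.

We also strengthen the $\PNP$ result itself (Theorem~\ref{th:sep}). Its upper bound holds for the \emph{separated} formulas, a common extension of $\A\Ab\B$ and $\A\Ab\E$ that excludes direct nestings of $\B$ and $\E$. A single such nesting already gives $\Psp$-hardness. Moreover, for each fixed $k\geq0$, bounding the nesting depth of $\A$ by $\lceil\log n\rceil^k+2$ makes model checking for $\A\B$ complete for $\PQ{\log^{k+1}n}$.

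\smallskip
\noindent\textbf{Related work.}
Gottlob~\cite{Got95} showed that trees of $\NP$ queries can be evaluated in $\Th$; Gharibian and Rudolph~\cite{GR21} treat more general query graphs. Schnoebelen~\cite{Sch03} considered trees whose nodes produce vectors of answers, and obtained $\Thsq$-complete model checking problems for branching-time logics. The earlier upper bound for $\A\Ab$ is a reduction to his trees. We take two ideas from Gottlob and Schnoebelen. One is to ask a query under all possible values of an input that is not yet known. The other, used in our lower bound for $\B\La$, is to let each block of oracle answers depend on one copy of every earlier block.

The factor $\log\log n$ has a different origin. In $\A\Ab$, subformulas are read only at the two endpoints of a path, so logarithmically many unknown inputs can be handled at once. Our lower bounds rest on Krentel's description of oracle computations by lexicographic maxima~\cite{Kre88}, and they encode assignments by paths as in~\cite{LMS01,BMMPS16b}.

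\smallskip
\noindent\textbf{Organization of the paper.}
Section~\ref{sec:prelim} gives the definitions and states the results. Section~\ref{sec:algo} presents one algorithm that yields the three upper bounds above $\coNP$. Section~\ref{sec:hard} proves the matching lower bounds, all on one Kripke structure. Section~\ref{sec:pspace} treats the remaining fragments and completes the proofs of the main theorems.

\section{Preliminaries}\label{sec:prelim}

\textbf{The interval temporal logic HS.}
Formulas over a set $\AP$ of proposition letters are generated by
\[
\psi::=\top\mid p\mid\neg\psi\mid\psi\wedge\psi\mid\hs{X}\psi ,
\]
where $p\in\AP$ and $X$ is one of $\A,\La,\B,\E,\D,\Ov,\Ab,\Lb,\Bb,\Eb,\Db,\Ob$. The other connectives, and $[X]\psi=\neg\hs{X}\neg\psi$, are abbreviations. Formulas are written as strings, without sharing of subformulas, and $|\psi|$ is the length of $\psi$. A \emph{fragment} consists of the formulas that use only a given set of modalities, and it is named by listing them. The empty set gives the fragment $\mathsf{Prop}$.

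\begin{definition}
The modalities $\A,\Ab,\La,\Lb$ are \emph{external}. The \emph{external depth} of a formula is the largest number of external modalities on a branch of its syntax tree. An $\A\Ab\La\Lb\B\E$ formula is \emph{separated} if, whenever an occurrence of $\hs\B$ and one of $\hs\E$ lie on the same branch, an external modality lies between them.
\end{definition}

All formulas of $\A\Ab\La\Lb\B$ and of $\A\Ab\La\Lb\E$ are separated. So is $\hs\B\hs\A[\E]p\wedge\hs\E\hs{\Ab}[\B]q$, whereas $\hs\B\hs\E p$ is not.

\smallskip
\noindent\textbf{Kripke structures and tracks.}
A \emph{finite Kripke structure} $\K=(\AP,W,\delta,\mu,w_0)$ has a finite set $W$ of states, a left-total transition relation $\delta\subseteq W\times W$, a labelling $\mu:W\to2^{\AP}$, and an initial state $w_0$. As in~\cite{BMMPS16b}, states need not be reachable from $w_0$. The lower bounds that we obtain by reversing transitions use this convention.

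A \emph{track} is a nonempty finite path $\rho=\rho(1)\cdots\rho(m)$ of $\K$. Tracks of one state are allowed (\emph{non-strict semantics}). We write $|\rho|=m$, $\fst(\rho)=\rho(1)$, $\lst(\rho)=\rho(m)$, and $\rho(i,j)=\rho(i)\cdots\rho(j)$. Table~\ref{tab:allen} defines six relations on tracks, and the relation of $\overline X$ is the inverse of that of $X$. The rows for $\A,\B,\E$ are those of~\cite{MMMPP16,BMMPS16b}. The other rows spell out the usual definitions $\hs\La\psi=\hs\A(\hs\B\top\wedge\hs\A\psi)$, $\hs\D\psi=\hs\B\hs\E\psi$, and $\hs\Ov\psi=\hs\E(\hs\B\top\wedge\hs{\Bb}\psi)$.

\begin{table}[ht]
\centering
\caption{Allen's relations on tracks. The words $\pi,\pi',\tau$ are nonempty.}\label{tab:allen}
\smallskip
\begin{tabular}{lcl}
\hline
Relation & $X$ & $\rho$ is $X$-related to $\rho'$ if\\
\hline
\textsc{meets} & $\A$ & $\lst(\rho)=\fst(\rho')$\\
\textsc{before} & $\La$ & $(\lst(\rho),\fst(\rho'))$ is in the transitive closure $\delta^+$\\
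\textsc{started-by} & $\B$ & $\rho=\rho'\pi$\\
\textsc{finished-by} & $\E$ & $\rho=\pi\rho'$\\
\textsc{contains} & $\D$ & $\rho=\pi\rho'\pi'$\\
\textsc{overlaps} & $\Ov$ & $\rho=\pi\tau$ and $\rho'=\tau\pi'$, with $|\tau|\geq2$\\
\hline
\end{tabular}
\end{table}

\begin{definition}
We have $\K,\rho\models p$ if $p\in\mu(w)$ for every state $w$ of $\rho$. We have $\K,\rho\models\hs X\psi$ if $\rho$ is $X$-related to a track $\rho'$ with $\K,\rho'\models\psi$. Boolean connectives have their usual meaning. We write $\K\models\psi$ if every track starting at $w_0$ satisfies $\psi$. The \emph{model checking problem} asks, given $\K$ and $\psi$, whether $\K\models\psi$.
\end{definition}

The letter $n$ denotes the input size, and logarithms are in base 2. Hardness refers to polynomial-time many-one reductions. The reductions of Section~\ref{sec:hard} even work in logarithmic space.

\smallskip
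\noindent\textbf{The general picture.}
Our main result is the following classification.

\begin{theorem}\label{th:main}
Let $\X$ be a set of HS modalities. The complexity of model checking for the fragment $\X$, over finite Kripke structures and under homogeneity, is given by the first case that applies.
\begin{enumerate}
\item If $\X$ contains one of $\Bb,\Eb,\D,\Db,\Ov,\Ob$, or both $\B$ and $\E$, it is $\Psp$-hard.
\item If $\X$ includes $\{\A,\B\}$ or $\{\Ab,\E\}$, it is $\PNP$-complete.
\item If $\X$ includes $\{\La,\B\}$ or $\{\Lb,\E\}$, it is $\Thsq$-complete.
\item If $\X$ contains an external modality, it is $\Thll$-complete.
\item Otherwise, it is $\coNP$-complete.
\end{enumerate}
\end{theorem}

Cases 2, 3, 4, and 5 contain 16, 8, 21, and 3 sets, respectively. Cases 3 and 4 are the main contribution. Case 5 concerns $\mathsf{Prop}$, $\B$, and $\E$, whose $\coNP$-completeness is proved in~\cite{MMP15,BMMPS16a}. Case 2 is essentially the theorem of~\cite{BMMPS16b}. In case 1, hardness is known for $\Bb$ and $\Eb$~\cite{MMPS16}, for $\B\E$~\cite{BMMPS16a}, and for $\D$~\cite{BMMPS22}. Our second theorem strengthens case 2.

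\begin{theorem}\label{th:sep}
Over finite Kripke structures and under homogeneity, the following hold.
\begin{enumerate}
\item Model checking for separated formulas is $\PNP$-complete.
\item Fix an integer $k\geq0$, and allow only instances whose external depth is at most $\lceil\log n\rceil^k+2$, where $n$ is the size of the instance. Then model checking is $\PQ{\log^{k+1}n}$-complete for separated formulas, for $\A\B$, and for $\Ab\E$.
\item Model checking is $\Psp$-hard for formulas $\alpha\to\hs\B\hs\E\beta$ with $\alpha,\beta\in\mathsf{Prop}$.
\end{enumerate}
\end{theorem}

The reason for the three middle cases of Theorem~\ref{th:main} can be seen by following the truth value of a subformula along the prefixes of a track. The value of $\hs\A\theta$ can change at every step. The value of $\hs\La\theta$ changes at most once, so it is described by one transition, chosen among polynomially many. The values of $\hs{\Ab}\theta$ and $\hs{\Lb}\theta$ never change, so each is described by one bit. With polynomially many parallel queries one can therefore try all behaviours of one subformula of the second kind, or of $\log n$ subformulas of the third kind.

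\section{A model checking algorithm for separated formulas}\label{sec:algo}

The algorithm of this section asks its queries in \emph{rounds}: the queries of a round depend only on the input and on the answers of earlier rounds. A standard counting argument~\cite{Hem89,BH91,CS96} turns rounds into adaptive queries.

\begin{lemma}\label{lem:rounds}
A problem decided in polynomial time with at most $r(n)\geq1$ rounds of queries to an $\NP$ oracle belongs to $\PQ{r(n)\log n}$.
\end{lemma}
\begin{proof}
Let $c_i$ be the number of positive answers in round $i$. Given the input and $c_1,\dots,c_{i-1}$, a nondeterministic polynomial-time machine can reconstruct the first $i-1$ rounds. For $j=1,\dots,i-1$, it computes the queries of round $j$, guesses $c_j$ of them together with certificates, checks the certificates, and answers the other queries negatively. Some branch passes all checks, and every such branch has the true answers. Hence one $\NP$ query tells whether $c_i$ is at least a given number, and binary search finds $c_i$ with $O(\log n)$ queries. When all counts are known, one more query gives the output.
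\end{proof}

We now describe the oracle. For $S\subseteq W$, the \emph{tests} $\tfirst_S$ and $\tlast_S$ are new atomic formulas, true on $\rho$ when $\fst(\rho)\in S$ and when $\lst(\rho)\in S$, respectively. A \emph{local formula} is built from $\top$, letters, and tests by Boolean connectives, $\hs\B$, and $\hs\E$, with neither of the two modalities in the scope of the other. For a local formula $\theta$, the query $\texttt{Oracle}(\K,\theta,u,v)$ asks whether some track from $u$ to $v$ satisfies $\theta$. The next lemma is a two-sided variant of the polynomial-size track property of~\cite{BMMPS16a}.

\begin{lemma}\label{lem:short}
If some track from $u$ to $v$ satisfies a local formula $\theta$, then one of length at most $|W|(2|\theta|+1)$ does. Consequently, \texttt{Oracle} is in $\NP$.
\end{lemma}
\begin{proof}
For $X\in\{\B,\E\}$, let $\Gamma_X$ be the set of subformulas of $\theta$ that are letters or have the form $\hs X\alpha$. Let $\Gamma_X(\pi)$ be the set of those that hold on the track $\pi$.

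Suppose that $\pi$ starts at $u$. The pair $(\lst(\pi),\Gamma_\B(\pi))$ determines the value on $\pi$ of every subformula of $\theta$ without $\hs\E$. For a successor $w$ of $\lst(\pi)$, this pair and $w$ also determine $\Gamma_\B(\pi w)$. Indeed, $p$ holds on $\pi w$ iff it holds on $\pi$ and at $w$, and $\hs\B\alpha$ holds on $\pi w$ iff $\alpha$ or $\hs\B\alpha$ holds on $\pi$. Symmetrically, for $\pi$ ending at $v$, the pair $(\fst(\pi),\Gamma_\E(\pi))$ and $w$ determine $\Gamma_\E(w\pi)$.

Let $\rho$ be a shortest track from $u$ to $v$ satisfying $\theta$, and let $m=|\rho|$. As $i$ grows, each member of $\Gamma_\B$ changes its value on $\rho(1,i)$ at most once. The same holds for each member of $\Gamma_\E$ on $\rho(i,m)$. So the triple
\[
\bigl(\rho(i),\ \Gamma_\B(\rho(1,i)),\ \Gamma_\E(\rho(i,m))\bigr)
\]
takes at most $|W|(2|\theta|+1)$ values. Suppose that it takes the same value at $i<j$, and consider the shorter track
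\[
\rho'=\rho(1,i)\,\rho(j+1,m)=\rho(1,i-1)\,\rho(j,m)
\]
from $u$ to $v$. The first factorization gives $\Gamma_\B(\rho')=\Gamma_\B(\rho)$, and the second gives $\Gamma_\E(\rho')=\Gamma_\E(\rho)$. Since $\theta$ is a Boolean combination of tests and members of $\Gamma_\B\cup\Gamma_\E$, it holds on $\rho'$, a contradiction.

To answer a query, guess a track within the bound and evaluate all subformulas of $\theta$ on all its subtracks.
\end{proof}

Fix $\K$ and a separated formula $\psi$.

\begin{definition}
A \emph{node} is an occurrence in $\hs\A\neg\psi$ of a subformula $g=\hs{X_g}\varphi_g$ with $X_g$ external. The \emph{root} is $\hs\A\neg\psi$ itself. The \emph{children} of $g$ are the outermost nodes inside $\varphi_g$. A node $g$ is \emph{forward} if $X_g\in\{\A,\La\}$, and \emph{backward} otherwise. A child of $g$ is \emph{scanned} if it is forward and lies in the scope of a $\hs\B$ of $\varphi_g$, or if it is backward and lies in the scope of an $\hs\E$ of $\varphi_g$. The root is not scanned.
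\end{definition}

The nodes form a tree with at most $n$ vertices. Let $R_g$ be the set of pairs $(u,v)$ such that some track from $u$ to $v$ satisfies $\varphi_g$. Let $S_g$ be the set of states $w$ such that, for some $(u,v)\in R_g$,
\[
w=u\ \ (X_g=\A),\qquad w\,\delta^+u\ \ (X_g=\La),\qquad w=v\ \ (X_g=\Ab),\qquad v\,\delta^+w\ \ (X_g=\Lb).
\]
Then $g$ is equivalent to $\tlast_{S_g}$ if it is forward, and to $\tfirst_{S_g}$ if it is backward. We call this formula the \emph{test of $g$}. In particular, $\K\models\psi$ iff $w_0\notin S_{\mathrm{root}}$.

The algorithm of~\cite{BMMPS16b} computes such sets from the leaves upwards. To save rounds, we ask the queries of a node before the sets of some of its children are known. Each of these children is replaced according to a hypothesis, whose soundness is checked afterwards.

Let $\Pre(s)$ be the set of states from which $s$ is reachable, and $\Post(s)$ the set of states reachable from $s$, in zero or more steps. For an extra symbol $*$, put $\Pre(*)=\Post(*)=\emptyset$.

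\begin{definition}\label{def:hyp}
A \emph{hypothesis} for a child $h$ consists of two formulas, a \emph{substitute} and a \emph{guard}. Its soundness is defined relative to a pair $(u,v)$ of states.
\begin{itemize}
\item An unscanned $h$ has two hypotheses, with substitutes $\top$ and $\bot$ and with guard $\top$. The \emph{sound} one has as substitute the truth value of ``$v\in S_h$'' if $h$ is forward, and that of ``$u\in S_h$'' if $h$ is backward.
\item A scanned $h$ with $X_h\in\{\La,\Lb\}$ has one hypothesis for each pair $s,s'\in W\cup\{*\}$. The guard is $\tlast_U\wedge[\B]\tlast_U$, where $U=\Pre(s)\cup\Post(s')$. It says that all states of the track are in $U$.
\begin{itemize}
\item If $X_h=\La$, the substitute is $\tlast_{\Pre(s)}$. The hypothesis is \emph{sound} if $\Pre(s)\subseteq S_h$ and $\Post(s')\cap S_h=\emptyset$.
\item If $X_h=\Lb$, the substitute is $\tfirst_{\Post(s')}$. The hypothesis is \emph{sound} if $\Post(s')\subseteq S_h$ and $\Pre(s)\cap S_h=\emptyset$.
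\end{itemize}
\end{itemize}
\end{definition}

The hypotheses for $h$ can be listed without knowing $S_h$. None are defined for scanned nodes with modality $\A$ or $\Ab$.

The algorithm has an integer parameter $\kappa\geq0$, which bounds the number of children of a node that are treated by hypotheses. We call $\kappa$ \emph{admissible} if $\kappa=0$ or no node with modality $\A$ or $\Ab$ is scanned.

\begin{definition}
A leaf has \emph{rank} 1. Let $m$ be the largest rank of a child of $g$. Then $g$ has rank $m$ if at most $\kappa$ of its children have rank $m$, and rank $m+1$ otherwise. A child of $g$ is \emph{pending} if it has the same rank as $g$.
\end{definition}

For $\kappa=0$ the rank is the height, and for $\kappa=1$ it is the Strahler number. Every node has at most $\kappa$ pending children. A node of rank $i>1$ has a child of rank $i$ or at least $\kappa+1$ children of rank $i-1$. By induction, its subtree has at least $(\kappa+1)^{i-1}$ leaves. Thus, for $\kappa\geq1$,
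\begin{equation}\label{eq:rank}
\text{the rank of the root is at most }1+\frac{\log n}{\log(\kappa+1)} .
\end{equation}

Let $\kappa$ be admissible. A \emph{choice} $H$ for $g$ selects a hypothesis for each pending child. It is sound for $(u,v)$ if all selected hypotheses are. We obtain the formula $\theta_{g,H}$ from $\varphi_g$ by replacing each pending child by its substitute and each other child by its test, and then conjoining the selected guards. Since $\psi$ is separated, $\theta_{g,H}$ is local.

\begin{algorithm}[ht]
\caption{$\texttt{MC}(\K,\psi,\kappa)$}\label{alg}
\begin{algorithmic}[1]
\For{$i=1,\dots,$ rank of the root}
  \For{all nodes $g$ of rank $i$, choices $H$ for $g$, and $u,v\in W$, in one round}
    \State $T[g,H,u,v]\gets\texttt{Oracle}(\K,\theta_{g,H},u,v)$
  \EndFor
  \For{all nodes $g$ of rank $i$, children before parents}
    \State $R_g\gets\{(u,v)\mid T[g,H,u,v]\text{ is true for some }H\text{ that is sound for }(u,v)\}$
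    \State compute $S_g$ from $R_g$
  \EndFor
\EndFor
\State \textbf{return} $w_0\notin S_{\mathrm{root}}$
\end{algorithmic}
\end{algorithm}

The procedure is Algorithm~\ref{alg}. The next lemma justifies its line 5.

\begin{lemma}\label{lem:hyp}
A track $\rho$ from $u$ to $v$ satisfies $\varphi_g$ iff it satisfies $\theta_{g,H}$ for some choice $H$ that is sound for $(u,v)$.
\end{lemma}
\begin{proof}
It suffices to prove two claims for each pending child $h$.
\begin{itemize}
\item[(a)] Some sound hypothesis for $h$ has a guard that holds on $\rho$.
\item[(b)] For every such hypothesis, the substitute agrees with $h$ on all subtracks at which $h$ is read when $\varphi_g$ is evaluated on $\rho$.
\end{itemize}

Let $h$ be unscanned. Claim (a) is immediate. If $h$ is forward, the only modalities above it in $\varphi_g$ are occurrences of $\hs\E$. So $h$ is read only on tracks ending at $v$, where it holds iff $v\in S_h$. This proves (b), and the backward case is symmetric.

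Let $h$ be scanned, with $X_h=\La$. The set $S_h$ is closed under predecessors, so the positions of $\rho$ whose states are in $S_h$ form an initial segment. Let $s$ be the last state in this segment, and let $s'$ be the first state after it. If either does not exist, use $*$ in its place. By closure, $\Pre(s)\subseteq S_h$ and $\Post(s')\cap S_h=\emptyset$. Every state of $\rho$ is in $\Pre(s)\cup\Post(s')$, which proves (a). For any sound hypothesis we have $S_h\cap U=\Pre(s)$. If its guard holds, $\rho$ stays in $U$, so $\tlast_{S_h}$ and $\tlast_{\Pre(s)}$ agree on all subtracks of $\rho$. This proves (b).

If $X_h=\Lb$, then $S_h$ is closed under successors. The same argument applies to the initial segment of positions whose states are outside $S_h$, and soundness now gives $S_h\cap U=\Post(s')$.
\end{proof}

\begin{theorem}\label{th:algo}
If $\psi$ is separated and $\kappa$ is admissible, then $\texttt{MC}(\K,\psi,\kappa)$ decides whether $\K\models\psi$. Its number of rounds is the rank of the root.
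\end{theorem}
\begin{proof}
We argue by induction on the order in which nodes are processed in lines 4--6. The formula $\theta_{g,H}$ mentions $S_h$ only for children $h$ of smaller rank, and these sets were computed correctly before the round of $g$ began. When line 5 is executed for $g$, the sets of its pending children are also known, so soundness can be checked without the oracle. By Lemma~\ref{lem:hyp}, $R_g$ is computed correctly, and hence so is $S_g$.
\end{proof}

\begin{corollary}\label{cor:upper}
Model checking for separated formulas is in $\PNP$. Moreover, it is
\begin{enumerate}
\item in $\PQ{(d(n)+1)\log n}$ on instances of external depth at most $d(n)$;
\item in $\Thsq$ on instances where no node with modality $\A$ or $\Ab$ is scanned;
\item in $\Thll$ on instances where no node is scanned.
\end{enumerate}
\end{corollary}
\begin{proof}
The oracle is in $\NP$ by Lemma~\ref{lem:short}. The algorithm runs in polynomial time provided that each node has polynomially many choices.

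For membership in $\PNP$ and for item 1, take $\kappa=0$. Each node has only the empty choice, and the number of rounds is the external depth of $\psi$ plus one.

For item 2, take $\kappa=1$. Each node has at most $(|W|+1)^2$ choices, and there are $O(\log n)$ rounds by~\eqref{eq:rank}.

For item 3, take $\kappa=\lceil\log n\rceil$. Each node has at most $2^\kappa\leq2n$ choices, and there are $O(\log n/\log\log n)$ rounds by~\eqref{eq:rank}.

In each case, Lemma~\ref{lem:rounds} gives the stated class.
\end{proof}

\section{Hardness of model checking for $\A\B$, $\B\La$, $\La$, and $\A$ formulas}\label{sec:hard}

All reductions in this section start from a lexicographic maximization problem. Let $F(x,z)$ be a Boolean formula over two tuples of variables, where $x$ has length $q=rb$. We split $x$, and any other tuple of length $q$, into $r$ consecutive \emph{blocks} $x[1],\dots,x[r]$ of length $b$. Bit strings are compared lexicographically. A string $\xi\in\{0,1\}^q$ is \emph{feasible} if $F(\xi,z)$ is satisfiable. The following lemma is Krentel's argument~\cite{Kre88}, in the form that we need.

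\begin{lemma}\label{lem:lex}
Let $d(n)\geq1$ be a polynomially bounded integer function, computable in space $O(\log n)$, and let $\Lambda\in\PQ{d(n)\log n}$. There is an integer $c\geq1$ with the following property. From an input $I$ of length $n\geq4$, one can compute in logarithmic space a satisfiable formula $F(x,z)$, with $b=c\lceil\log n\rceil$ and $r=d(n)+1$, whose greatest feasible string $a$ satisfies
\[
a[r]=1^b\ \text{ if }I\in\Lambda,\qquad a[r]=0^b\ \text{ if }I\notin\Lambda .
\]
\end{lemma}
\begin{proof}
Take a machine deciding $\Lambda$ with a SAT oracle. For a suitable $c$, after adding a clock, a query counter, and dummy queries, it halts in polynomial time and asks exactly $(r-1)b$ queries, whatever answers it receives. Call $\xi\in\{0,1\}^q$ \emph{consistent} if the run on $I$ with answers $\xi[1]\cdots\xi[r-1]$ has two properties: every query answered by 1 is satisfiable, and $\xi[r]$ consists of $b$ copies of the output bit. Consistency is in $\NP$. The Cook--Levin construction gives, in logarithmic space, a formula $F$ whose feasible strings are the consistent ones.

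The string $a$ of the true run is consistent. Any other consistent $\xi$ first differs from $a$ at an answer bit, because the answers determine the last block. Both runs ask the same query there. If $\xi$ answered it by 1, it would be satisfiable, and $a$ would answer it by 1 too. So $\xi$ has 0 and $a$ has 1 at that position, and $\xi<a$.
\end{proof}

Fix such $F$ and $a$. For $1\leq j\leq r$ and $\ell\in\{0,1\}^b$, we have
\begin{equation}\label{eq:lex}
a[j]>\ell\iff\text{some feasible $\xi$ has $\xi[j]>\ell$ and $\xi[i]\geq a[i]$ for all $i<j$.}
\end{equation}
From left to right, take $\xi=a$. Conversely, the maximality of $a$ forces $\xi[i]=a[i]$ for $i=1,\dots,j-1$ in turn, and then $a[j]\geq\xi[j]>\ell$.

\begin{definition}
A Kripke structure is \emph{layered} if its states are partitioned into layers $V_0,\dots,V_N$ such that:
\begin{itemize}
\item $V_0$ and $V_N$ each consist of one state with a self-loop, and all other transitions lead from a layer to the next;
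\item every state has a predecessor and a successor;
\item for each $i$, a letter $o_i$ holds exactly at the states outside $V_i$.
\end{itemize}
A \emph{choice layer} for a letter $p$ is a layer of two states such that $p$ is false at one of them and true at every other state of the structure.
\end{definition}

A track crossing a choice layer for $p$ gives $p$ the value that it has at the chosen state. For $0<i\leq j<N$, the propositional formula
\[
\spn(i,j)=\bigwedge_{i\leq m\leq j}\neg o_m\ \wedge\bigwedge_{m<i\text{ or }m>j}o_m
\]
holds exactly on the tracks that start in $V_i$ and end in $V_j$.

The \emph{mirror} $\varphi^{\mathrm R}$ of a formula $\varphi$ is obtained by exchanging $\A$ with $\Ab$, $\La$ with $\Lb$, $\Ov$ with $\Ob$, $\B$ with $\E$, and $\Bb$ with $\Eb$. Let $\K^{\mathrm R}$ be $\K$ with all transitions reversed.

\begin{lemma}\label{lem:mirror}
Let $\K$ be layered, let $0<i\leq j<N$, and suppose that $\rho_0$ is the only track satisfying $\sigma=\spn(i,j)$. The following are equivalent: (a) $\K,\rho_0\models\varphi$; (b) $\K\models\sigma\to\varphi$, with initial state $\fst(\rho_0)$; (c) $\K^{\mathrm R}\models\sigma\to\varphi^{\mathrm R}$, with initial state $\lst(\rho_0)$.
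\end{lemma}
\begin{proof}
The equivalence of (a) and (b) is immediate. The transition relation of $\K^{\mathrm R}$ is left-total, since every state of $\K$ has a predecessor. Reversing tracks preserves letters and exchanges the relations as in the definition of the mirror. So a track satisfies $\varphi$ in $\K$ iff its reversal satisfies $\varphi^{\mathrm R}$ in $\K^{\mathrm R}$. The reversal of $\rho_0$ is the only track of $\K^{\mathrm R}$ satisfying $\sigma$, which gives the equivalence with (c).
\end{proof}

We now build a layered structure $\K_F$. Its layer $V_1$ consists of the initial state $w_0$. This layer is followed by \emph{stages} $r,r-1,\dots,1$, in this order, and then by $V_N$. Stage $j$ has its own copies $x^j,z^j$ of the variables of $F$, used as proposition letters, and a further tuple of letters $y^j=(y^j_1,\dots,y^j_b)$. It occupies the layers $e_j,\dots,f_j$, which are:
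\begin{itemize}
\item $V_{e_j}=\{w_{j,\ell}\mid\ell\in\{0,1\}^b\}$;
\item $V_{e_j+1}=\{w'_{j,\ell}\mid\ell\in\{0,1\}^b\}$;
\item one choice layer for each letter of $x^j$ and $z^j$.
\end{itemize}
Thus $e_r=2$, $e_{j-1}=f_j+1$, and $N=f_1+1$. The only transition leaving $w_{j,\ell}$ goes to $w'_{j,\ell}$. Between any other two consecutive layers, all transitions are present. The letter $y^j_h$ is false at $w_{j,\ell}$ and $w'_{j,\ell}$ when $\ell_h=0$, and it is true everywhere else.

Since $n\leq2^b\leq(2n)^c$, the structure has at least $n$ states and polynomial size, and it can be built in logarithmic space. It has the following properties.
\begin{itemize}
\item[(i)] A track that visits $w_{j,\ell}$ or $w'_{j,\ell}$ gives $y^j$ the value $\ell$.
\item[(ii)] Every $w_{j,\ell}$ is reachable from every state of an earlier layer. The only state of $V_{e_j+1}$ reachable from $w_{j,\ell}$ is $w'_{j,\ell}$.
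\item[(iii)] On entering a choice layer or a layer $V_{e_i}$, a track may pick any of its states, independently of its other choices.
\end{itemize}

Equality and order between $b$-tuples of letters are expressed by propositional formulas with $O(b^2)$ occurrences of letters. Put
\[
\chi_j=F(x^j,z^j)\wedge(x^j[j]>y^j)\wedge\bigwedge_{i<j}(x^j[i]=y^i).
\]
We define three families of formulas. The first two express ``$a[j]>\ell$'' at the state $w_{j,\ell}$ by means of~\eqref{eq:lex}. In $\A\B$, one recursive occurrence serves all earlier blocks, as in~\cite{LMS01,BMMPS16b}. We put $\zeta_0=\bot$ and
\[
\zeta_t=\hs\A\Bigl(\bigvee_{j=1}^r\bigl(\spn(e_j,f_1)\wedge\chi_j\bigr)\ \wedge\ [\B]\Bigl(\bigl(\textstyle\bigvee_{1\leq i<j\leq r}\spn(e_j,e_i)\bigr)\to\neg\zeta_{t-1}\Bigr)\Bigr).
\]
In $\B\La$, we use one recursive occurrence for each earlier block:
\[
\eta_j=\hs\La\Bigl(\spn(e_j+1,f_1)\wedge\chi_j\wedge\bigwedge_{i<j}\hs\B\bigl(\spn(e_j+1,e_i)\wedge\neg\eta_i\bigr)\Bigr).
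\]
In $\La$, we use recursive occurrences for each earlier \emph{bit}, and the formula $\beta_m$ expresses ``$a_m=1$''. For ${\sim}\in\{=,>\}$ and $1\leq h\leq b$, put
\begin{align*}
\gamma_j^{\sim}&=\hs\La\Bigl(\spn(e_j+1,f_j)\wedge F(x^j,z^j)\wedge(x^j[j]\sim y^j)\wedge\bigwedge_{m\leq(j-1)b}(x^j_m\leftrightarrow\beta_m)\Bigr),\\
\beta_{(j-1)b+h}&=\hs\La\bigl(\spn(e_j,e_j)\wedge y^j_h\wedge\gamma_j^{=}\wedge\neg\gamma_j^{>}\bigr).
\end{align*}

\begin{theorem}\label{th:correct}
Let $\rho$ be a track of $\K_F$, let $1\leq j\leq r$, and let $\ell\in\{0,1\}^b$.
\begin{enumerate}
\item If $\lst(\rho)=w_{j,\ell}$ and $j\leq t$, then $\K_F,\rho\models\zeta_t$ iff $a[j]>\ell$.
\item If $\lst(\rho)=w_{j,\ell}$, then $\K_F,\rho\models\eta_j$ iff $a[j]>\ell$.
\item If $\rho$ ends in a layer before $V_{e_j}$ and $(j-1)b<m\leq jb$, then $\K_F,\rho\models\beta_m$ iff $a_m=1$. This remains true if every $\hs\La$ is replaced by $\hs\A\hs\A$.
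\end{enumerate}
\end{theorem}
\begin{proof}
(Item 1) We use induction on $t$. For $t=0$ there is nothing to prove. A witness $\pi$ for the outer modality of $\zeta_t$ starts at $w_{j,\ell}$, so only the $j$-th disjunct can hold on it, and it must end in $V_{f_1}$. Any track $\pi$ from $w_{j,\ell}$ to $V_{f_1}$ visits one state $w_{i,\ell_i}$ for each $i<j$, and it gives some value $\xi$ to $x^j$ and some value to $z^j$. By (iii), all combinations of these data occur. By (i), $\chi_j$ holds on $\pi$ iff the values of $x^j,z^j$ satisfy $F$, $\xi[j]>\ell$, and $\xi[i]=\ell_i$ for all $i<j$.

The proper prefixes of $\pi$ that satisfy the premise under $[\B]$ are exactly those ending at the states $w_{i,\ell_i}$ with $i<j$. Since $i\leq t-1$, the inductive hypothesis shows that the $[\B]$ conjunct holds iff $\ell_i\geq a[i]$ for all $i<j$. Hence a witness exists iff the right-hand side of~\eqref{eq:lex} holds.

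(Item 2) We use induction on $j$. By (ii), the tracks to which $\rho$ is $\La$-related and which satisfy $\spn(e_j+1,f_1)$ are those from $w'_{j,\ell}$ to $V_{f_1}$. They choose $\xi$, the value of $z^j$, and the strings $\ell_i$ freely, and $\chi_j$ has the same meaning as in item 1. For $i<j$, exactly one prefix satisfies $\spn(e_j+1,e_i)$. It ends at $w_{i,\ell_i}$, and it is proper because $e_i<f_1$. By the inductive hypothesis, the $i$-th $\hs\B$ conjunct holds iff $\ell_i\geq a[i]$. We conclude again by~\eqref{eq:lex}.

(Item 3) We use induction on $j$. Let
\[
M_j=\{\xi[j]\mid\xi\text{ is feasible and }\xi[i]=a[i]\text{ for all }i<j\},
\]
so that $a[j]=\max M_j$. We first evaluate $\gamma_j^{\sim}$ on the one-state track $w_{j,\ell}$, for an arbitrary $\ell$. The candidate witnesses are the tracks from $w'_{j,\ell}$ to $V_{f_j}$. They give $y^j$ the value $\ell$, and they give $x^j,z^j$ arbitrary values. They end before $V_{e_i}$ for every $i<j$. By the inductive hypothesis, the last conjunction in $\gamma_j^\sim$ therefore says that $x^j$ agrees with $a$ on the first $j-1$ blocks.

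It follows that $\gamma_j^{=}$ holds iff $\ell\in M_j$, and that $\gamma_j^{>}$ holds iff some element of $M_j$ exceeds $\ell$. So $\gamma_j^{=}\wedge\neg\gamma_j^{>}$ holds on $w_{j,\ell}$ iff $\ell=a[j]$. By (ii), the candidate witnesses for $\beta_{(j-1)b+h}$ on $\rho$ are all the one-state tracks $w_{j,\ell}$. Hence this formula holds iff the $h$-th bit of $a[j]$ is 1.

Finally, $\hs\A\hs\A$ differs from $\hs\La$ only in that its witness may also start at the last state of the current track. Wherever we evaluated an $\hs\La$ in item 3, the $\spn$ conjunct forces the witness to start in a strictly later layer. So the same induction applies after the replacement.
\end{proof}

It remains to see how many blocks each family can handle within polynomial size.

\begin{corollary}\label{cor:lower}
Under logarithmic-space reductions, model checking is
\begin{enumerate}
\item $\PNP$-hard for $\A\B$ and for $\Ab\E$, and $\PQ{\log^{k+1}n}$-hard for each of them on instances of external depth at most $\lceil\log n\rceil^k+2$, for every fixed integer $k\geq0$;
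\item $\Thsq$-hard for $\B\La$ and for $\E\Lb$;
\item $\Thll$-hard for each of $\La$, $\Lb$, $\A$, and $\Ab$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:lex} to a language $\Lambda$ in the class at hand, with the function $d$ specified below. Inputs of length less than 4 are handled by a table. By Theorem~\ref{th:correct}, each of
\[
\hs\A(\spn(1,2)\wedge\zeta_r),\qquad\hs\La(\spn(2,2)\wedge\eta_r),\qquad\beta_q
\]
holds on the track $w_0$ iff $I\in\Lambda$. Indeed, the first two say that $a[r]>\ell$ for some $\ell$, and the third says that $a_q=1$. The same is true of $\beta_q$ with $\hs\A\hs\A$ in place of $\hs\La$. The track $w_0$ is the only one satisfying $\spn(1,1)$, so Lemma~\ref{lem:mirror} gives model checking instances for $\A\B$, $\B\La$, $\La$, $\A$, and their mirrors.

We must check the size of the formulas and the space needed to print them. Let $P$, polynomial in $n$, bound the length of each $\zeta_t$, $\eta_j$, and $\beta_m$ when the recursive occurrences of $\zeta$, $\eta$, and $\beta$ are not counted. These non-recursive parts can be printed in logarithmic space.

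(Item 1) For $\PNP$, let $d$ be a large enough polynomial. Each $\zeta_t$ contains $\zeta_{t-1}$ once, so $\zeta_r$ has length $O(rP)$ and can be printed with a counter. For the restricted problem, take $d(n)=\lceil\log n\rceil^k$. The external depth is $r+1=\lceil\log n\rceil^k+2$. The instance produced has size at least $n$, so it meets the restriction.

(Item 2) Take $d(n)=\lceil\log n\rceil$. From $|\eta_j|\leq P+\sum_{i<j}|\eta_i|$ we get $|\eta_r|\leq2^{r-1}P\leq2nP$. While printing, the stack of recursive calls is a decreasing sequence in $\{1,\dots,r\}$, which can be stored in $r$ bits.

(Item 3) Take $d(n)=\lceil\lambda/\lceil\log\lambda\rceil\rceil$, where $\lambda=\lceil\log n\rceil$. Then $r=\Theta(\log n/\log\log n)$ and $q=O(\log^2n)$. Let $L_j$ be the largest length of a formula $\beta_m$ with $m\leq jb$, and put $L_0=0$. Each $\beta_m$ contains two formulas $\gamma$, and expanding $\leftrightarrow$ doubles its arguments. So there are at most $4q$ recursive occurrences, and $L_j\leq P+4qL_{j-1}$. It follows that
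\[
L_r\leq P\,(4q+1)^r=P\cdot2^{O(r\log\log n)}=n^{O(1)}.
\]
The stack has at most $r$ frames. Each records an index $m$ and one of at most $4q$ occurrences, for a total of $O(r\log q)=O(\log n)$ bits.
\end{proof}

\section{$\Psp$-hardness of the remaining fragments}\label{sec:pspace}

We show that each of the six remaining modalities is $\Psp$-hard on its own. The first proof extends the reduction from quantified Boolean formulas used for $\Bb$ and $\Eb$ in~\cite{MMPS16}. The second uses tilings, as does~\cite{BMMPS22}; we include it because Theorem~\ref{th:sep} needs the shape of the formula.

\begin{lemma}\label{lem:qbf}
Model checking is $\Psp$-hard for each of $\Bb$, $\Eb$, $\Db$, $\Ov$, and $\Ob$.
\end{lemma}
\begin{proof}
Let $Q_1p_1\cdots Q_mp_m\,G$ be a closed quantified Boolean formula, with $m\geq1$ and $G$ quantifier-free. Take a layered structure with $N=2m+3$ and all transitions between consecutive layers. For $1\leq i\leq m$, let $V_{m+2+i}$ be a choice layer for $p_i$. All other layers are singletons. For $X\in\{\Bb,\Db,\Ov\}$ and $0\leq i\leq m$, put
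\[
\sigma_i=\spn(s_i,m+2+i),\qquad\text{where }s_i=\begin{cases}1&\text{if }X=\Bb,\\ m+1-i&\text{if }X=\Db,\\ i+1&\text{if }X=\Ov.\end{cases}
\]
Since $1\leq s_i\leq m+1$, the tracks satisfying $\sigma_i$ correspond bijectively to the assignments of $p_1,\dots,p_i$.

Let $\rho$ satisfy $\sigma_{i-1}$ and let $\rho'$ satisfy $\sigma_i$. Then $\rho$ is $X$-related to $\rho'$ iff they agree on their common layers. (For $X=\Ov$, there are $m+1\geq2$ common layers.) This happens iff the assignment of $\rho'$ extends that of $\rho$.

Put $\theta_m=G$. Put $\theta_{i-1}=\hs X(\sigma_i\wedge\theta_i)$ if $Q_i=\exists$, and $\theta_{i-1}=[X](\sigma_i\to\theta_i)$ if $Q_i=\forall$. By downward induction, a track satisfying $\sigma_i$ satisfies $\theta_i$ iff its assignment satisfies $Q_{i+1}p_{i+1}\cdots Q_mp_m\,G$. So $\theta_0$ holds on the unique track satisfying $\sigma_0$ iff the given formula is true. Lemma~\ref{lem:mirror} gives the claim for $\Bb,\Db,\Ov$ and for the mirrors $\Eb,\Ob$.
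\end{proof}

\begin{lemma}\label{lem:tiling}
Model checking is $\Psp$-hard for formulas $\alpha\to\hs\D\beta$ with $\alpha,\beta\in\mathsf{Prop}$.
\end{lemma}
\begin{proof}
We reduce from corridor tiling, which is $\Psp$-complete (see~\cite{Chl86,BMMPS22}). An instance consists of a finite set $T$ of tiles, relations $C_h,C_v\subseteq T\times T$, tiles $t_0,t_1$, and a width $m\geq2$ in unary. It asks for a rectangle of tiles with $m$ columns and any number of rows such that horizontal neighbours are in $C_h$, vertical neighbours are in $C_v$, the first tile is $t_0$, and the last tile is $t_1$.

The states are $w_0$, the pairs $(t,i)\in T\times\mathbb Z_{2m}$, and two states $\mathit{end}$ and $\mathit{sink}$ with self-loops. The other transitions are:
\begin{itemize}
\item from $w_0$ to $(t_0,0)$, and from every pair to $\mathit{sink}$;
\item from $(t,i)$ to $(t',i+1)$, if $(t,t')\in C_h$ or $i\equiv-1\pmod m$;
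\item from $(t_1,i)$ to $\mathit{end}$, if $i\equiv-1\pmod m$.
\end{itemize}
The tracks from $w_0$ that visit $\mathit{end}$ list, row by row, exactly the rectangles that meet all conditions except possibly the vertical one. For each state $w$, take a letter that is false only at $w$, and let $\vis(w)$ be its negation. This formula holds on the tracks that visit $w$. Put $\alpha=\vis(\mathit{end})$ and
\[
\beta=\bigvee_{i\in\mathbb Z_{2m}}\ \bigvee_{(t,t')\notin C_v}\Bigl(\vis(t,i)\wedge\vis(t',i+m)\wedge\bigwedge_{t''\in T}\neg\vis(t'',i-1)\Bigr).
\]

On a track that avoids the residue $i-1$, the residues form a segment of $i,i+1,\dots,i+2m-2$. If the track also visits $(t,i)$ and $(t',i+m)$, the second visit comes exactly $m$ steps after the first. So a subtrack satisfying $\beta$ exhibits a vertical violation. Conversely, the $m+1$ states spanning a vertical violation satisfy $\beta$, because $m\leq2m-2$, and they lie strictly between $w_0$ and $\mathit{end}$. Hence the structure models $\alpha\to\hs\D\beta$ iff there is no tiling. Since $\Psp$ is closed under complement, the claim follows.
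\end{proof}

We can now collect the results.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Case 1 follows from Lemmas~\ref{lem:qbf} and~\ref{lem:tiling}, since $\hs\D$ is equivalent to $\hs\B\hs\E$. Outside case 1, all formulas of $\X$ are separated, which gives the upper bound in case 2 by Corollary~\ref{cor:upper}. In case 3, $\X$ includes neither $\{\A,\B\}$ nor $\{\Ab,\E\}$, so no node with modality $\A$ or $\Ab$ is scanned, and item 2 of that corollary applies. In case 4, $\X$ also includes neither $\{\La,\B\}$ nor $\{\Lb,\E\}$, so no node is scanned, and item 3 applies. The lower bounds in cases 2--4 are those of Corollary~\ref{cor:lower}. In case 5, the fragment is $\mathsf{Prop}$, $\B$, or $\E$, for which model checking is $\coNP$-complete~\cite{MMP15,BMMPS16a}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Items 1 and 2 follow from Corollary~\ref{cor:upper} and item 1 of Corollary~\ref{cor:lower}. Item 3 is Lemma~\ref{lem:tiling}.
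\end{proof}

\begin{corollary}
Unless $\PNP=\Psp$, the maximal sets of HS modalities for which model checking under homogeneity is in $\PNP$ are exactly $\A\Ab\La\Lb\B$ and $\A\Ab\La\Lb\E$.
\end{corollary}

\section{Conclusions and future work}

We have determined the exact complexity of model checking under homogeneity for 48 fragments of HS, and shown that all other fragments are $\Psp$-hard. In particular, the problem is $\Thll$-complete for $\A$, $\Ab$, $\A\Ab$, $\Ab\B$, and $\A\E$, and $\Thsq$-complete for $\B\La$ and $\E\Lb$. The $\PNP$ bound for $\A\Ab\B$ and $\A\Ab\E$ extends to all separated formulas.

Our reductions use Kripke structures that grow with the input, and those for $\Ab$ and $\Lb$ use states that are unreachable from the initial state. It would be interesting to know how the classification changes for a fixed structure, when all states must be reachable, or under semantics in which the past does not branch.

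\end{document}
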